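\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thr}{\mathrm{th}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Sharp Failure Probability Estimates for Partial Extraction from Invertible Bloom Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extraction from an Invertible Bloom Filter (IBF) may halt after recovering only some of the stored elements. Kubjas and Skachek bounded the probability that the recovered fraction is less than a target $R$, by counting the elements that are available at the start. In this work, the whole extraction process is analyzed, for fully random hash functions and error-free checksums. A finite-length upper bound on the failure probability is derived. For a fixed number $h\ge2$ of hash functions, a fixed load, and a fixed $R>0$ below the typical extraction rate, this bound is shown to be tight up to a factor $O(\sqrt N)$, where $N$ is the number of cells. In the same range the failure probability is exponentially small, and it is determined up to a factor $1+o(1)$. For over-threshold IBFs the resulting formula consists of a single term, and a Gaussian local limit theorem covers the remaining values of $R$.
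\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

In set reconciliation~\cite{MTZ}, two parties hold similar sets and wish to learn their union with little communication. A common solution stores the symmetric difference in an \emph{Invertible Bloom Filter (IBF)}~\cite{GM,EGUV}. If the filter is too small, only a part of the difference is recovered. Kubjas and Skachek~\cite{KS} built a multi-round protocol on such partial extraction, and their main theorem bounds the probability that less than a fraction $R$ of the elements is recovered. That bound ignores the elements which become available after other elements are removed. It therefore tends to one on a range of $R$ in which failure is in fact exponentially unlikely.

The elements left in the filter form the $2$-core of a random partite hypergraph. The threshold for such cores and their typical size were studied in~\cite{Molloy,BWZ}. For $k$-cores of random graphs, a central limit theorem appears in~\cite{JL08}, and a local limit theorem for deviations of square-root order appears in~\cite{CCKS}. The critical window of the unpartitioned hypergraph model is analyzed in~\cite{DM}; see~\cite{Wu} for recent work on IBFs in that window. At finite length, Yugawa and Wadayama~\cite{YW} gave a union bound over stopping sets. Exact recursions are known for LDPC codes~\cite{DPTRU} and for cuckoo hashing~\cite{ZR}, where separate tables require one state variable each. To our knowledge, these works give neither the exponent nor the prefactor of the failure probability of partial extraction.

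In this work we obtain both, under the idealized hashing model of~\cite{KS}. We first show that the number of extracted elements has the same law as the stopping level of a single counter. This yields a finite-length bound (Theorem~\ref{thm:bound}), which contains the bound of~\cite{YW} as a special case. We then fix the number $h\ge2$ of hash functions, the load, and a target $R>0$ below the typical extraction rate, and let the number $N$ of cells grow. Our main result (Theorem~\ref{thm:main}) gives the failure probability up to a factor $1+o(1)$, and shows that the finite-length bound loses at most a factor $O(\sqrt N)$.

Several tools are borrowed. Exponential lifetimes are used as by Janson and Luczak~\cite{JL07}. Combining a change of measure with a local limit theorem is the method of Bahadur and Rao~\cite{BR}. We also use a log-concavity argument of Kurtz~\cite{Kurtz}, a lemma of Bender~\cite{Bender}, and a stationary form of the ballot theorem (cf.~\cite{Takacs}).

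Section~\ref{sec:IBF} describes the model. Section~\ref{sec:partial} contains the finite-length analysis, and Section~\ref{sec:asym} the asymptotic analysis. Numerical values are given in Section~\ref{sec:numerical}, and Section~\ref{sec:conclusions} concludes.

\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$ and $c^{\overline b}=c(c+1)\cdots(c+b-1)$, with $c^{\overline 0}=1$. For real $c\ge0$, $\binom{k+c}{k}=(c+1)^{\overline k}/k!$. Logarithms are natural, and $a\sim b$ means $a/b\to1$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The subscripts $\sigma$ and $\chi$ denote partial derivatives.

\section{Invertible Bloom Filters}
\label{sec:IBF}

An IBF with $h\ge2$ hash functions has $N=hm$ cells, divided into $h$ blocks of $m$ cells. Each of the $f$ stored elements is added to one cell in every block, and we say that it places a \emph{ball} there. The $hf$ cells are chosen independently and uniformly within their blocks. In the terminology of~\cite{KS,YW}, the state matrix is uniformly distributed.

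A ball is \emph{lone} if it is the only ball in its cell, and \emph{covered} otherwise. While a lone ball exists, the extraction procedure outputs the element that owns it and removes the $h$ balls of that element. We assume that the checksums identify lone balls without error. The set of elements that remain is the largest set that has no lone ball when stored by itself, so it does not depend on the order of removal. Let $Y$ be the number of extracted elements, and let $S=f-Y$.

Let $z(m,s)=s!\,[t^s](e^t-t)^m$ be the number of placements of $s$ labelled balls into $m$ cells with no lone ball. These placements are the \emph{stopping matrices} of~\cite{YW}, where a recursion for $z$ is given.

\section{Partial Extraction}
\label{sec:partial}

\subsection{Problem statement}

Extraction \emph{fails to achieve rate $R$} if $Y<Rf$. The main result of~\cite{KS} can be put in the following form.

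\begin{theorem}[{\cite[Theorem 2]{KS}}]
\label{thm:KS}
Let $Y_1$ be the number of elements that own a lone ball before extraction starts. Then $\Pr(Y<Rf)\le\Pr(Y_1<Rf)$.
\end{theorem}

The right-hand side is evaluated in~\cite{KS} by an explicit count. To describe where it is informative, call $\alpha=f/m$ the \emph{load}. Let $w_*\ge0$ be the largest root of $w=\alpha(1-e^{-w})^{h-1}$, and put
\[
\sigma_*=w_*(1-e^{-w_*}),\qquad R_*=1-\sigma_*/\alpha=1-(1-e^{-w_*})^h .
\]
We call $R_*$ the \emph{typical extraction rate}. The \emph{threshold} is $\alpha_\thr=\inf_{w>0}w/(1-e^{-w})^{h-1}$, and $R_*=1$ for $\alpha<\alpha_\thr$. For $h\ge3$ the infimum is attained at the positive root $w_\thr$ of $e^w-1=(h-1)w$. For $h=2$ we have $\alpha_\thr=1$ and set $w_\thr=0$. Let $\sigma_\thr=w_\thr(1-e^{-w_\thr})$. Then $\sigma_*\ge\sigma_\thr$ whenever $\alpha\ge\alpha_\thr$.

By the bounded differences inequality, $Y_1/f$ concentrates around $1-(1-e^{-\alpha})^h$. This is less than $R_*$, because $w_*<\alpha$. For all $R$ between the two values, the bound in Theorem~\ref{thm:KS} tends to one.

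\subsection{One-dimensional representation}

Throw $f$ balls one by one into $m$ cells, and let $C_j$ be the number of covered balls after $j$ throws. The increments of $C_j$ are $0$, $1$ or $2$. Define the sets of attained and of skipped values,
\[
A=\{C_0,\ldots,C_f\},\qquad V=[f]\setminus A .
\]
Take $h$ independent copies $(A_i,V_i)$, and let $\nu_\ell=|\{i:\ell\in V_i\}|$ for $0\le \ell\le f$.

Given $\nu$, the \emph{counter process} starts with the counter $a=f$ and visits the levels $\ell=f,f-1,\ldots,0$. At level $\ell$ it performs $\nu_\ell$ trials. Each trial succeeds with probability $a/\ell$, and a success lowers $a$ by one. If $a=\ell$ after these trials, the process stops and we set $T=\ell$. The counter never exceeds the level, and $T=\ell$ is possible only if $\nu_\ell=0$. Finally, let
\[
F_s(\gamma)=\prod_{\ell=s+1}^{f}\Big(1-\frac{\gamma}{\ell}\Big)^{1-\nu_\ell},\qquad \gamma\le s .
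\]

\begin{lemma}
\label{lem:rep}
The random variables $S$ and $T$ have the same distribution.
\end{lemma}

\begin{proof}
Given the cell counts, the elements are matched to the balls of the $h$ blocks by independent uniform bijections. We reveal the balls of an element only when it is extracted, and always use a lone ball in the first block that has one.

Suppose that $n$ elements remain and that block $i$ has $a_i$ covered balls. In the block that supplies the lone ball, the covered balls are unaffected. Each other block $i$ independently loses a uniformly random ball, which is covered with probability $a_i/n$. Thus the covered balls of each block follow a fixed Markov chain, namely repeated deletion of a uniformly random covered ball, and the other blocks determine only when this chain moves. We may sample the $h$ chains in advance, independently. By exchangeability, the set of values of $a_i$ along the $i$-th chain is distributed as $A$, and we identify it with $A_i$.

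Condition on $A_1,\ldots,A_h$, and fix $t$ with $\nu_t=0$. Put
\[
g(n)=\prod_{\ell=n+1}^f\Big(1-\frac t\ell\Big),\qquad
g_i(a)=\prod_{\ell\in A_i,\ \ell>a}\Big(1-\frac t\ell\Big).
\]
When chain $i$ moves, $g_i(a_i)$ is multiplied by $1-t/a_i$. A move made with probability $a_i/n$ therefore multiplies its expectation by $1-t/n$. (This also holds for $a_i=0$, since then $t=0$ or $g_i(a_i)=0$.) Hence $g(n)^{-(h-1)}\prod_i g_i(a_i)$ is a martingale with initial value one, until extraction halts or $n=t$.

If extraction halts at $n=s\ge t$, then all $a_i$ equal $s$, and the martingale equals $F_s(t)$. If $n$ reaches $t$ and extraction does not halt there, then some $a_i<t$, and the martingale is zero. Therefore
\begin{equation}
\label{eq:triangular}
\sum_{s\ge t,\ \nu_s=0}\Pr(S=s\mid A_1,\ldots,A_h)\,F_s(t)=1\qquad\text{for all $t$ with }\nu_t=0 .
\end{equation}

In the counter process, a trial at a level $\ell>t$ likewise multiplies the expectation of $g(a)$ by $1-t/\ell$. Dividing $g(a)$ by the product of these factors gives a martingale. It equals $F_s(t)$ if $T=s\ge t$, and it is zero if level $t$ is entered with $a<t$. So the conditional law of $T$ also satisfies~\eqref{eq:triangular}. This system is triangular with diagonal entries $F_t(t)>0$, and its solution is unique.
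\end{proof}

For real $\gamma<s$, let $\Pr_\gamma$ refer to the \emph{shifted} counter process, which runs on the levels $\ell>\gamma$ with success probability $\max\{a-\gamma,0\}/(\ell-\gamma)$. A trajectory with $T=s$ has exactly one success at each of $a=f,\ldots,s+1$. The numerator $\ell-a$ of a failure probability is not changed by the shift. Comparing the probabilities of each such trajectory, we obtain
\begin{equation}
\label{eq:shift}
\Pr(T=s\mid\nu)=\frac{\Pr\nolimits_\gamma(T=s\mid\nu)}{F_s(\gamma)} .
\end{equation}

\subsection{Counting argument}

Fix $0\le s\le f$ and $c>0$. From now on, $k=f-s$ and $\gamma=s-c$. Define
\[
W_c=\one\{s\in A\}\prod_{\ell\in V,\ \ell>s}\Big(1-\frac\gamma\ell\Big)
\]
and
\begin{equation}
\label{eq:B}
B(s,c)=\sum_{b=0}^{\min\{k,m\}}\binom mb\,c^{\overline b}\,\frac{z(m-b,s)}{m^{s+b}} .
\end{equation}

\begin{lemma}
\label{lem:count}
We have $\E W_c=B(s,c)$. If $B(s,c)>0$, the law $\Q_c$ of $A$ with density $W_c/B(s,c)$ can be generated as follows. Choose $b$ with probability proportional to the $b$-th term of~\eqref{eq:B}. Place $s+b$ balls uniformly, subject to exactly $b$ of them being lone. Then throw the other $k-b$ balls without any condition.
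\end{lemma}

\begin{proof}
Give the $f$ balls independent exponential lifetimes of rate one, and number them so that they die in the order $f,\ldots,1$. Let $C(\tau)$ be the number of covered balls among those alive at time $\tau$, and put $J=c\int_0^\infty e^{\gamma\tau}\one\{C(\tau)=s\}\,d\tau$.

Given $A$, the times spent by $C(\tau)$ at the values $a\in A$ are independent exponentials with rates $a$. Since $s-\gamma=c$,
\[
\E[J\mid A]=\one\{s\in A\}\prod_{a\in A,\ a>s}\frac a{a-\gamma}=W_c\prod_{\ell=s+1}^f\frac{\ell}{\ell-\gamma}.
\]
Given the cells of all the numbered balls, the times spent with $j$ balls alive are independent exponentials with rates $j$. So the conditional expectation of $J$ is
\[
\sum_{j=s}^f\one\{C_j=s\}\,\frac c{j-\gamma}\prod_{\ell=j+1}^f\frac \ell{\ell-\gamma}.
\]
Comparing the two expressions, with $j=s+b$, gives
\[
W_c=\E\Big[\sum_{b=0}^k\one\{C_{s+b}=s\}\,\frac{c^{\overline b}\,s!}{(s+b)!}\ \Big|\ A\Big].
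\]
Both claims follow, because $\Pr(C_{s+b}=s)=\binom{s+b}b\binom mb\,b!\,z(m-b,s)/m^{s+b}$ by~\cite[Lemma 1]{KS}.
\end{proof}

\subsection{Failure probability at finite length}

\begin{theorem}
\label{thm:bound}
For all $m$, $f$, all $0\le s\le f$ and all real $c\ge0$, with $k=f-s$,
\[
\Pr(S=s)\le U(s,c)\triangleq\frac{\binom fk}{\binom{k+c}k}\,B(s,c)^h .
\]
Consequently,
\begin{equation}
\label{eq:bound}
\Pr(Y<Rf)\le\sum_{(1-R)f<s\le f}\ \inf_{c\ge0}U(s,c).
\end{equation}
\end{theorem}

\begin{proof}
Let $c>0$. Since $\prod_{\ell=s+1}^f\ell/(\ell-\gamma)=\binom fk/\binom{k+c}k$, Lemma~\ref{lem:count} and independence give $\E[\one\{\nu_s=0\}/F_s(\gamma)]=U(s,c)$. The bound now follows from Lemma~\ref{lem:rep} and~\eqref{eq:shift}. The case $c=0$ follows by continuity.
\end{proof}

Let $\Q$ be the law under which $A_1,\ldots,A_h$ are independent with law $\Q_c$. When $U(s,c)>0$, the same computation gives
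\begin{align}
\Pr(S=s)&=U(s,c)\,\E_\Q\big[\Pr\nolimits_\gamma(T=s\mid\nu)\big],\label{eq:exact}\\
\Pr(S\ge s)&\ge U(s,c)\,\E_\Q\big[F_s(\gamma)\Pr(T\ge s\mid\nu)\big].\label{eq:lower}
\end{align}

{\bf Remark:} The choice $c=0$ gives $\binom fs(z(m,s)/m^s)^h$, which is the $s$-th term of the union bound in~\cite[Theorem 2]{YW}. Given a table of $z$, one value of $U$ costs $O(f+\log h)$ arithmetic operations.

\section{Asymptotic Failure Probability}
\label{sec:asym}

Throughout this section, $h\ge2$ is fixed and $m\to\infty$.

\subsection{Parameters}

The variables $\alpha,\sigma,\chi$ stand for $f/m$, $s/m$, $c/m$. For $\sigma>0$ and $\chi\ge0$, define $w>0$ and $y\ge0$ by
\begin{equation}
\label{eq:saddle}
\sigma=\frac{w(e^w-1)}Z,\qquad \chi=yx,\qquad\text{where}\quad Z=e^w-w+y,\quad x=1-\frac1Z .
\end{equation}
Put
\[
\eta=\frac w{e^w-1},\quad \mu=\frac y{Z-1},\quad q=1+w+\eta,\quad \omega=1-\frac\sigma q,\quad \Omega=\omega+\frac\mu Z,\quad \zeta=\alpha-\sigma+\chi .
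\]
To see that~\eqref{eq:saddle} has a unique solution, consider a \emph{model cell} which is empty, holds a lone ball, or holds $j\ge2$ balls, with probabilities $1/Z$, $y/Z$ and $w^j/(j!Z)$. The first equation says that its number of covered balls has mean $\sigma$. For each $y$ this determines $w$, and the variance is then $\sigma q\omega$. Hence $\omega>0$. Differentiation at fixed $\sigma$ gives $dZ/dy=1/\omega$, so $yx$ increases from $0$ to $\infty$ with $y$. Thus the solution is unique and smooth. We also note that
\begin{equation}
\label{eq:sign}
\sigma-\chi=(w-y)(e^w-1+y)/Z .
\end{equation}

For $\sigma\le\alpha$, define the continuous functions
\begin{align*}
\beta&=\sigma\log(\sigma/w)-\sigma+\log Z-\chi\log x-y+\chi,\\
L&=\alpha\log\alpha-\sigma\log\sigma-\zeta\log\zeta+\chi\log\chi+h\beta .
\end{align*}
We write $L(\sigma,\chi)$ when $\alpha$ is understood. From~\eqref{eq:saddle} we get $\beta_\sigma=\log(\sigma/w)$, $\beta_\chi=-\log x$ and $\chi\beta_{\chi\chi}=-\mu/(Z\Omega)$. Therefore
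\begin{equation}
\label{eq:derivs}
L_\chi=\log\frac y{\zeta x^{h-1}},\qquad
\lambda\triangleq e^{L_\sigma}=\frac{\zeta\sigma^{h-1}}{w^h},\qquad
\Delta\triangleq\chi L_{\chi\chi}=1-\frac\chi\zeta-\frac{h\mu}{Z\Omega}.
\end{equation}

For $\tau\ge0$, let
\[
\xi(\tau)=1-e^{-\tau}/Z,\qquad M(\tau)=y+\tau-\zeta\,\xi(\tau)^{h-1}.
\]
Note that $M(0)$ has the sign of $L_\chi$, and that $M(\tau)>0$ for $\tau\ge\zeta-y$. A triple $(\alpha,\sigma,\chi)$ with $0<\sigma<\alpha$ and $\chi>0$ is \emph{regular} if
\begin{equation}
\label{eq:crit}
y=\zeta x^{h-1},
\end{equation}
and moreover $(h-1)\mu<1$ and $M(\tau)>0$ for all $\tau>0$. Under~\eqref{eq:crit} we have $M(0)=0$ and $M'(0)=1-(h-1)\mu$. So regularity is an open condition among the solutions of~\eqref{eq:crit}.

If $y<\zeta$, define a continuous increasing function $X$ on $[\chi,\zeta]$ by
\[
X\big((y+\tau)\xi(\tau)\big)=\xi(\tau)\quad(0\le\tau\le\zeta-y),\qquad X(v)=v/\zeta\quad\text{for larger }v .
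\]
Then $X(\chi)=x$ and $X(\zeta)=1$. Put
\begin{equation}
\label{eq:D}
\rho(v)=\frac{vX'(v)}{X(v)},\qquad D(v)=\log\frac v{\zeta X(v)^h},\qquad\text{so that}\quad vD'(v)=1-h\rho(v).
\end{equation}
On the first piece, $D$ has the sign of $M(\tau)$. On the second piece it is positive, except that $D(\zeta)=0$.

\subsection{A single block}

Let $\bar B(s,c)\ge B(s,c)$ be the sum~\eqref{eq:B} extended to all $b\le m$, and let $\tilde V=\{\ell-\gamma:\ell\in V,\ \ell>s\}$. The \emph{gaps} of $A$ are the differences between consecutive elements of $A\cap[s,f]$, listed from $s$ upwards. Each gap is $1$ or $2$.

\begin{lemma}
\label{lem:block}
\textup{(a)} $\bar B(s,c)\sim(q\Omega)^{-1/2}e^{m\beta}$, uniformly for $(\sigma,\chi)$ in compact subsets of $(0,\infty)^2$.

Suppose further that $(\alpha,\sigma,\chi)$ converges to a positive triple with $y<\zeta$. Then $B\sim\bar B$, and the following hold under $\Q_c$.

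\textup{(b)} There are constants $\delta_0,C>0$ such that, with probability $1-O(1/m)$, the set $V$ contains all integers in $[f-\delta_0m,f]$ and
\[
\Big|\,|\tilde V\cap(c,vm]|-m\int_\chi^v\rho\,\Big|\le Cm^{3/5}\qquad\text{for all }v\in[\chi,\zeta].
\]

\textup{(c)} Outside an event of probability $o(1)$, the first $\lceil m^{2/3}\rceil$ gaps can be coupled to lie termwise between two i.i.d.\ sequences, in which a gap equals $2$ with probability $\mu-o(1)$ and $\mu+o(1)$, respectively.

\textup{(d)} The variable $G=\sqrt m\,\big(\sum_{\ell\in\tilde V}1/\ell+\log x\big)$ is asymptotically normal, with mean zero and variance
\[
\theta_1^2\triangleq\beta_{\chi\chi}+\int_\chi^\zeta\frac{\rho(v)}{v^2}\,dv\ \ge0 .
\]
It is asymptotically independent of any fixed number of initial gaps.
\end{lemma}

\begin{proof}
(a) Since $c^{\overline b}$ is the $b$-th moment of the Gamma distribution with shape $c$,
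\begin{equation}
\label{eq:integral}
\bar B(s,c)=\frac{s!}{m^s}\int_0^\infty\frac{m^cu^{c-1}e^{-mu}}{\Gamma(c)}\,[t^s](e^t-t+u)^m\,du .
\end{equation}
Let $w(u),Z(u)$ solve the first equation of~\eqref{eq:saddle} with $y=u$. The coefficient in~\eqref{eq:integral} equals $Z(u)^mw(u)^{-s}$ times the probability that $m$ independent model cells contain exactly $s$ covered balls. By the lattice local limit theorem, this probability is asymptotic to $(2\pi m\sigma q\omega)^{-1/2}$, evaluated at $u$, locally uniformly in $u$. For all $u$ it is at most one.

The part of the exponent that depends on $u$ is $m\psi(u)$, where
\[
\psi(u)=\chi\log u-u+\log Z(u)-\sigma\log w(u),\qquad\psi'(u)=\frac\chi u-1+\frac1{Z(u)} .
\]
So $\psi$ is strictly concave, has its maximum at $u=y$, and satisfies $-\psi''(y)=\chi\Omega/(\omega y^2)$. Laplace's method and Stirling's formula give (a).

(b) Read~\eqref{eq:integral} as a mixture over $u$. Given $u$, the cell counts are those of independent model cells, conditioned on containing $s$ covered balls. By the estimates above, $|u-y|\le m^{-2/5}$ outside an event of probability $e^{-\Theta(m^{1/5})}$, and for such $u$ the condition has probability $\Theta(m^{-1/2})$. By Hoeffding's inequality, with probability $1-O(1/m)$ there are $my/Z+O(m^{3/5})$ lone balls and $m/Z+O(m^{3/5})$ empty cells. Since $y/Z=y-\chi<\zeta-\chi=k/m$, the restriction $b\le k$ is negligible. Thus $B\sim\bar B$, and the same estimates hold for the first $s+b$ balls in Lemma~\ref{lem:count}.

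There remain $m(\zeta-y)+O(m^{3/5})$ unconditioned throws. By bounded differences and a union bound, the following holds with probability $1-O(1/m)$ for all $\tau$, with errors $O(m^{3/5})$. After $\tau m$ of these throws, there are $m\xi(\tau)$ occupied cells and $m(y+\tau)(1-\xi(\tau))$ lone balls. The number of covered balls, minus $\gamma$, is then $m(y+\tau)\xi(\tau)$.

A value is skipped exactly when a cell receives its second ball. As $\xi'=1-\xi$, the number of values skipped during these throws is
\[
m\Big[\xi(t)-(y+t)(1-\xi(t))\Big]_{t=0}^{\tau}=m\int_0^\tau(y+t)\,\xi'(t)\,dt=m\int_\chi^{(y+\tau)\xi(\tau)}\rho .
\]
All values above $C_f$ belong to $V$, and $\rho=1$ on the second piece. This proves (b).

(c) Suppose that the initial counts are as above. During the first $m^{3/4}$ unconditioned throws, whatever the history, a throw hits an occupied cell with probability $x+o(1)$. Given that it does, it hits a lone ball with probability $y/(Zx)+o(1)=\mu+o(1)$. Each hit of an occupied cell produces one gap, which is $2$ exactly when a lone ball is hit. With probability $1-o(1)$ there are more than $m^{2/3}$ hits.

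(d) Let $E$ be an event determined by a fixed number of initial gaps, with limiting probability $p_E$ as given by (c). Fix a real $t$, and put $c'=c+t\sqrt m$. By Lemma~\ref{lem:count}, and by (a) and (c) applied at $c$ and $c'$,
\[
\E_{\Q_c}\Big[\one_E\prod_{\ell\in\tilde V}\Big(1+\frac{t\sqrt m}\ell\Big)\Big]
=\Q_{c'}(E)\,\frac{B(s,c')}{B(s,c)}
=(p_E+o(1))\,x^{-t\sqrt m}\,e^{t^2\beta_{\chi\chi}/2}.
\]
Let $\Sigma=m\sum_{\ell\in\tilde V}\ell^{-2}$. Expanding the logarithm of the product, we get
\[
\E_{\Q_c}\big[\one_E\,e^{tG-t^2\Sigma/2}\big]\to p_E\,e^{t^2\beta_{\chi\chi}/2}.
\]
The variable $\Sigma$ is bounded, and by (b) it tends to $\int\rho/v^2$ in probability. Taking for $E$ the sure event and replacing $t$ by $2t$ shows that $e^{tG}$ is uniformly integrable. Hence $\E_{\Q_c}[\one_Ee^{tG}]\to p_Ee^{t^2\theta_1^2/2}$ for every $t$. This proves (d), including $\theta_1^2\ge0$.
\end{proof}

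We call $\nu$ \emph{typical} if all $h$ blocks satisfy the conclusion of (b). We record three consequences of the lemma.

First, under its hypotheses, Stirling's formula gives
\begin{equation}
\label{eq:Uasym}
U(s,c)\sim\sqrt{\frac{\alpha\chi}{\sigma\zeta}}\,(q\Omega)^{-h/2}e^{mL}.
\end{equation}

Second, suppose that~\eqref{eq:crit} holds and $M\ge0$. Then $D\ge0$ and $D(\chi)=D(\zeta)=0$. By~\eqref{eq:D} and integration by parts,
\begin{equation}
\label{eq:variance}
\theta_0^2\triangleq\int_\chi^\zeta\frac{1-h\rho}{v^2}\,dv=\int_\chi^\zeta\frac D{v^2}\,dv>0,
\qquad L_{\chi\chi}=\theta_0^2+h\theta_1^2>0 .
\end{equation}

Third, let $\gamma$ be an integer. Subtracting $\gamma$ from the counter and from the levels turns the shifted process into an ordinary counter process started at $f-\gamma=\zeta m$. In these coordinates, the counter divided by the product of $1-1/\ell$ over all past trials is a martingale, which we freeze when the process stops. Its increments are bounded while the level is of order $m$. For typical $\nu$, summation by parts shows that the product at level $vm$ is $X(v)^h+O(m^{-2/5})$. By Azuma's inequality, with probability $1-o(1)$, at each level $vm\ge c$ that is reached,
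\begin{equation}
\label{eq:fluid}
a=m\zeta X(v)^h+O(m^{3/5})=vm\,e^{-D(v)}+O(m^{3/5}).
\end{equation}

\subsection{Point probabilities}

We call a nonnegative sequence \emph{log-concave} if its support is an interval and $p_a^2\ge p_{a-1}p_{a+1}$ for all $a$. We use the following result of Bender~\cite[Lemma 2]{Bender}. Suppose that a sequence of log-concave distributions $(p_a)$, centered at $a_m$ and scaled by $d_m\to\infty$, converges to the standard normal law. Then $\sup_a|d_mp_a-\varphi((a-a_m)/d_m)|\to0$.

\begin{lemma}
\label{lem:logconcave}
Given $\nu$, the probability that the counter process enters a given level with counter $a$ is log-concave in $a$.
\end{lemma}

\begin{proof}
The initial distribution is a point mass, and stopping can remove only the largest point of the support. A trial at level $\ell$ replaces $p_a$ by $p'_a=((\ell-a)p_a+(a+1)p_{a+1})/\ell$, whose support is an interval within $[0,\ell-1]$. Let $1\le a<\ell$, $i=\ell-a$ and $j=a+1$. Using $p_{a-1}p_{a+1}\le p_a^2$, $p_ap_{a+2}\le p_{a+1}^2$ and $p_{a-1}p_{a+2}\le p_ap_{a+1}$, we find
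\begin{align*}
\ell^2\big((p'_a)^2-p'_{a-1}p'_{a+1}\big)
&\ge p_a^2+p_{a+1}^2+\big(2ij-(i-1)(j-1)-(i+1)(j+1)\big)p_ap_{a+1}\\
&=(p_a-p_{a+1})^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}
\label{thm:local}
Uniformly for $(f/m,s/m,\chi)$ in any compact set of regular triples,
\begin{equation}
\label{eq:local}
\Pr(S=s)\sim\frac K{\sqrt m}\,e^{mL},\qquad
K=\frac{(1-(h-1)\mu)(1+\mu)^{h-1}}{(q\Omega)^{h/2}}\sqrt{\frac\alpha{2\pi\sigma\zeta\Delta}} .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the triples converge. Take $c=\lfloor\chi m\rfloor$. This changes the parameters by $O(1/m)$, and it changes $mL$ by $o(1)$ because $L_\chi=0$. By~\eqref{eq:exact} and~\eqref{eq:Uasym}, it suffices to prove
\begin{equation}
\label{eq:goal}
\E_\Q\big[\Pr\nolimits_\gamma(T=s\mid\nu)\big]\sim\frac{(1-(h-1)\mu)(1+\mu)^{h-1}}{\chi\sqrt{2\pi mL_{\chi\chi}}} .
\end{equation}
Atypical $\nu$ contribute $O(1/m)$, so let $\nu$ be typical. Subtract $\gamma$ from the counter, the levels and the indices of $\nu$. The process then starts at $n=k+c$, we have $\nu_c=0$, and we need the probability of stopping at level $c$. Let $\ell_1=c+\lfloor m^{2/3}\rfloor$.

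\emph{Step 1: the levels above $\ell_1$.} The process cannot stop on the top $\delta_0m$ levels, where $\nu_\ell=h$. By regularity, $D(v)$ is at least a positive constant times $v-\chi$ on $[\chi,\zeta-\delta_0]$. So, by~\eqref{eq:fluid}, level $\ell_1$ is reached with probability $1-o(1)$.

A trial at level $vm$ succeeds with probability $\zeta X^h/v+o(1)$. Hence the sum of the conditional variances of the martingale behind~\eqref{eq:fluid}, divided by $m$, tends in probability to
\[
\int_\chi^\zeta h\rho\,\Big(\frac\zeta{vX^h}-\frac{\zeta^2}{v^2}\Big)dv
=\zeta(x^{-h}-1)-h\zeta^2\int_\chi^\zeta\frac\rho{v^2}\,dv=\zeta^2\theta_0^2 .
\]
Here we used $\zeta x^h=\chi$, which follows from~\eqref{eq:crit}. The increments are bounded, so the martingale central limit theorem~\cite[Corollary 3.1]{HH} applies.

Let $p_a$ be the probability of entering level $\ell_1$ with counter $a$, and let $\Pi=\prod_{\ell>\ell_1}(1-1/\ell)^{\nu_\ell}$. Since $\Pi\sim x^h$, Lemma~\ref{lem:logconcave} and Bender's result give
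\begin{equation}
\label{eq:llt}
\sup_a\Big|\chi\theta_0\sqrt m\;p_a-\varphi\Big(\frac{a-n\Pi}{\chi\theta_0\sqrt m}\Big)\Big|\to0 .
\end{equation}
This holds along every sequence of typical $\nu$, and hence uniformly over typical $\nu$.

\emph{Step 2: reversing the last levels.} Consider a backward process that starts with $a=c$ and visits $\ell=c+1,\ldots,\ell_1$. At level $\ell$ it makes $\nu_\ell$ trials, each of which raises $a$ by one with probability $(a+1)/(\ell+1)$. It is killed as soon as $a>\ell$.

Its surviving trajectories are the reversals of the forward trajectories from level $\ell_1$ that stop at $c$. Each forward transition probability, $(a+1)/\ell$ or $(\ell-a)/\ell$, is $1+1/\ell$ times the backward one, and the product of these factors is $1+O(m^{-1/3})$. Let $\hat a$ be the final value of the backward process. Then
\begin{equation}
\label{eq:reverse}
\Pr\nolimits_\gamma(T=s\mid\nu)=(1+o(1))\,\E\big[p_{\hat a}\,\one\{\text{survival}\}\mid\nu\big].
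\end{equation}

Put $\bar\nu=\sum_{c<\ell\le\ell_1}\nu_\ell$. A backward trial at level $\ell$ fails with probability at most $(\ell-c)/c$, so the expected number of failures is $O(m^{1/3})$. On survival, therefore, $\hat a=c+\bar\nu+o(\sqrt m)$ in probability. Let $\bar G$ be the sum of the variables $G$ of the $h$ blocks. Then
\[
\log\Pi=h\log x-\bar G/\sqrt m+\bar\nu/c+O(m^{-2/3}),\qquad nx^h=c+O(1).
\]
It follows that $\hat a-n\Pi=\chi\sqrt m\,\bar G+o(\sqrt m)$ in probability. By~\eqref{eq:llt}, \eqref{eq:reverse} and bounded convergence,
\begin{equation}
\label{eq:almost}
\chi\sqrt m\;\E_\Q\big[\Pr\nolimits_\gamma(T=s\mid\nu)\big]
=\E_\Q\big[\theta_0^{-1}\varphi(\bar G/\theta_0)\,\one\{\text{survival}\}\big]+o(1).
\end{equation}

\emph{Step 3: the survival probability.} Killing at level $c+i$ requires $\nu_{c+1}+\cdots+\nu_{c+i}>i$, so some block has more than $i/h$ points of $\tilde V$ in $(c,c+i]$. The density of such points is $\mu/(1+\mu)<1/h$. By Lemma~\ref{lem:block}(c) and Hoeffding's inequality, the probability of killing at some $i>j$ is at most $\varepsilon_j+o(1)$, where $\varepsilon_j\to0$ as $j\to\infty$.

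For fixed $j$, with probability $1-o(1)$ no trial on the first $j$ levels fails. Up to probability $\varepsilon_j+o(1)$, survival is thus the event that $\nu_{c+1}+\cdots+\nu_{c+i}\le i$ for all $i\le j$. By Lemma~\ref{lem:block}(d) and~\eqref{eq:variance}, the right-hand side of~\eqref{eq:almost} tends to $p_\infty/\sqrt{2\pi L_{\chi\chi}}$, where
\[
p_\infty=\Pr(\nu'_1+\cdots+\nu'_i\le i\text{ for all }i\ge1\mid\nu'_0=0).
\]
Here $(\nu'_i)$ is a sum of $h$ independent stationary Markov chains on $\{0,1\}$, each of which moves from $0$ to $1$ with probability $\mu\in(0,1)$ and from $1$ to $0$ with probability one.

The walk $\sum_{0\le i<j}(1-\nu'_i)$ rises by at most one per step and has drift $d=1-h\mu/(1+\mu)>0$. It makes a last visit to every positive integer, and the times of these visits have density $d$. By the ergodic theorem, the walk is positive for all $j\ge1$ with probability $d$. That event implies $\nu'_0=0$, which has probability $(1+\mu)^{-h}$. Hence $p_\infty=d(1+\mu)^h$, which proves~\eqref{eq:goal}.
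\end{proof}

\subsection{The dominant terms}

Theorem~\ref{thm:local} requires regularity. We now show that the terms which dominate the failure probability are always regular. Let $f/m\to\alpha>0$, and define
\[
I(\sigma)=-\min_{0\le\chi\le\alpha}L(\sigma,\chi),\qquad0<\sigma\le\alpha .
\]
This function is jointly continuous in $\alpha$ and $\sigma$. Theorem~\ref{thm:bound}, Lemma~\ref{lem:block}(a), Stirling's formula and the continuity of $L$ at $\chi=0$ give
\begin{equation}
\label{eq:upper}
\Pr(S=s)\le\inf_cU(s,c)\le e^{-mI(s/m)+o(m)},
\end{equation}
uniformly for $s/m$ bounded away from zero, with $I$ taken at load $f/m$.

Let $\sigma_*<\sigma<\alpha$. At $\chi=\sigma$, equation~\eqref{eq:sign} gives $y=w$. Then $Z=e^w$, $\zeta=\alpha$, $L=0$ and $w>w_*$, so
\[
M(\tau)=w+\tau-\alpha(1-e^{-w-\tau})^{h-1}>0\qquad\text{for all }\tau\ge0 .
\]
In particular $L_\chi(\sigma,\sigma)>0$, and so $I(\sigma)>0$. On the other hand, $M(0)<0$ for small $\chi$. Hence there is a largest $\chi\in(0,\sigma)$ with $\min_{\tau\ge0}M(\tau)\le0$. We denote it by $\chi_1(\sigma)$. At $\chi=\chi_1(\sigma)$, this minimum equals zero.

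\begin{lemma}
\label{lem:lower}
If $s/m\to\sigma\in(\sigma_*,\alpha)$, then $\liminf m^{-1}\log\Pr(S\ge s)\ge L(\sigma,\chi_1(\sigma))$. The inequality is strict if, at $\chi=\chi_1(\sigma)$, the function $M$ has a zero $\tau>0$.
\end{lemma}

\begin{proof}
Take $\chi=\chi_1(\sigma)$ and $c=\lfloor\chi m\rfloor$. Since $M$ has a zero, $y<\zeta$, and Lemma~\ref{lem:block} applies. The function $D$ is nonnegative, and it has finitely many zeros because $M$ is analytic. Let $v_1$ be its largest zero in $[\chi,\zeta)$, and let $s_1=\gamma+\lfloor v_1m\rfloor\ge s$.

Fix a typical $\nu$ and a small $\delta>0$, and run the process with the larger shift $\gamma'=\gamma+\lfloor\delta m\rfloor$. The argument for~\eqref{eq:fluid} applies to it. With probability $1-o(1)$, if the original level $\gamma+vm$ is reached, the ratio of the shifted counter to the shifted level is $e^{-D_\delta(v)}+o(1)$, where
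\[
D_\delta(v)=\int_v^\zeta\frac{h\rho(u)-1}{u-\delta}\,du .
\]
By~\eqref{eq:D}, $D_0=D$, and the derivative of $D_\delta(v_1)$ in $\delta$ at zero is $-\int_{v_1}^\zeta D/u^2\,du<0$. So $D_\delta(v_1)<0$ for small $\delta$. The counter cannot exceed the level, so the process stops above $s_1$ with probability $1-o(1)$.

Moreover, $D_\delta\to D$ uniformly as $\delta\to0$, $D>0$ on $(v_1,\zeta)$, and no stop occurs on the top $\delta_0m$ levels. Thus $\Pr_{\gamma'}(s_1\le T\le s_1+\varepsilon m\mid\nu)\to1$, where $\varepsilon\to0$ as $\delta\to0$. For $s'$ in this range, $F_{s'}(\gamma')=F_{s_1}(\gamma)e^{O(\varepsilon+\delta)m}$. Summing~\eqref{eq:shift} over these $s'$ and letting $\delta\to0$, we obtain
\[
\Pr(T\ge s\mid\nu)\ge e^{-o(m)}/F_{s_1}(\gamma),
\]
uniformly over typical $\nu$.

Let $\psi(v)=-v\log\big(v/(v+\sigma-\chi)\big)$. Since $\chi<\sigma$, both $\psi$ and $\psi'$ are positive. By typicality and~\eqref{eq:D},
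\[
\frac1m\log\frac{F_s(\gamma)}{F_{s_1}(\gamma)}\ \to\ -\int_\chi^{v_1}D'\psi\,dv=D(\chi)\psi(\chi)+\int_\chi^{v_1}D\psi'\,dv .
\]
This limit is nonnegative, and it is positive if $v_1>\chi$. The lemma follows from~\eqref{eq:lower} and~\eqref{eq:Uasym}.
\end{proof}

When~\eqref{eq:crit} holds, $\lambda$ has a convenient form. With $r=y/w$, equations~\eqref{eq:saddle} and~\eqref{eq:derivs} give
\begin{equation}
\label{eq:lambda}
\lambda=\frac r{u^{h-1}},\qquad\mu=\frac{r\eta}u,\qquad\text{where}\quad u=\frac{Z-1}{e^w-1}=1-\eta+r\eta .
\end{equation}
By~\eqref{eq:sign}, $\chi<\sigma$ implies $r<1$ and $u<1$.

\begin{lemma}
\label{lem:min}
Let $\sigma_*<\sigma_0<\alpha$, and let $\sigma$ minimize $I$ on $[\sigma_0,\alpha]$. Then $\sigma<\alpha$, the triple $(\alpha,\sigma,\chi_1(\sigma))$ is regular, and at this triple $L=-I(\sigma)$ and $\lambda\le1$. If $\sigma>\sigma_0$, then $\lambda=1$.
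\end{lemma}

\begin{proof}
On the compact range under consideration, $\beta_\chi=-\log x\ge\kappa$ for some $\kappa>0$. Thus $I(\alpha)=-h\beta(\alpha,0)$, and
\[
L(\alpha-\varepsilon,\chi)+I(\alpha)\ge h\kappa\chi-\varepsilon\log(\varepsilon+\chi)-O(\varepsilon).
\]
For small $\varepsilon$, this is positive both for $\chi\le\sqrt\varepsilon$ and for $\sqrt\varepsilon\le\chi\le\alpha$. So $I(\alpha-\varepsilon)<I(\alpha)$, and $\sigma<\alpha$.

By Lemma~\ref{lem:lower} and~\eqref{eq:upper}, for all $\sigma'\in[\sigma_0,\alpha)$ and $\chi\in[0,\alpha]$,
\begin{equation}
\label{eq:sandwich}
L(\sigma',\chi_1(\sigma'))\le\liminf\frac1m\log\Pr(S\ge\sigma'm)\le-I(\sigma)\le L(\sigma,\chi).
\end{equation}
For $\sigma'=\sigma$ and $\chi=\chi_1(\sigma)$, equality must hold throughout. Hence $L=-I(\sigma)$, and by Lemma~\ref{lem:lower} the only zero of $M$ is $\tau=0$. In particular,~\eqref{eq:crit} holds, and $L_{\chi\chi}>0$ by~\eqref{eq:variance}.

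Next, $\chi_1$ is continuous at $\sigma$. It is upper semicontinuous because $\min M\le0$ is a closed condition. It is lower semicontinuous because $L_\chi$, and with it $M(0)$, is negative for $\chi$ slightly below $\chi_1(\sigma)$, and stays negative when $\sigma$ is perturbed.

Now~\eqref{eq:sandwich} gives $L(\sigma',\chi_1(\sigma'))\le L(\sigma,\chi_1(\sigma'))$. Letting $\sigma'\downarrow\sigma$ yields $L_\sigma\le0$, that is, $\lambda\le1$. If $\sigma>\sigma_0$, we may also let $\sigma'\uparrow\sigma$, which yields $\lambda=1$.

It remains to check that $(h-1)\mu<1$. The function $t\mapsto t-(h-1)\log(1-\eta+\eta e^t)$ is strictly concave and vanishes at zero. By~\eqref{eq:lambda}, its value at $t=\log r<0$ is $\log\lambda\le0$. So its derivative there, which is $1-(h-1)\mu$, is positive.
\end{proof}

\begin{lemma}
\label{lem:calculus}
If~\eqref{eq:crit} holds, $0<\chi<\sigma$ and $\lambda=1$, then $h\ge3$ and $\sigma<\sigma_\thr$.
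\end{lemma}

\begin{proof}
By~\eqref{eq:lambda}, $1-u=\eta(1-u^{h-1})$ with $0<u<1$. Equivalently,
\[
P(u)\triangleq1+u+\cdots+u^{h-2}=(e^w-1)/w .
\]
This forces $h\ge3$ and $w<w_\thr$. It defines $u$ as an increasing function of $w\in(0,w_\thr]$, with $u(w_\thr)=1$. By~\eqref{eq:saddle},
\[
\frac1\sigma=\Psi(w)\triangleq\frac uw+\frac1{w(e^w-1)},\qquad\Psi(w_\thr)=\frac1{\sigma_\thr}.
\]
So it suffices to prove $\Psi'<0$. We have $w^2\Psi'=u(\kappa-1)-q/(e^w-1)$, where
\[
\kappa=\frac{d\log u}{d\log w}=\frac{(w+\eta-1)P}{uP'} .
\]
Since $P^2-P\le\sum_{i\ne j}u^{\max\{i,j\}}=2uP'$, we get
\[
\kappa\le\frac{2(w+\eta-1)}{P-1}=\frac{2w^2}{g}-2\eta,\qquad g=e^w-1-w .
\]
Multiplying by $e^w-1=g+w$, we see that $\kappa-1<q/(e^w-1)$, and hence $\Psi'<0$, follows from
\[
2w^2-3w+2w^3/g<e^w .
\]
Use $g\ge w^2(3+w)/6$, and bound $e^w$ below by its Taylor polynomial of degree four. The right side minus the left side, multiplied by $24(3+w)$, is then at least
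\begin{align*}
w^5+7w^4-24w^3-12w^2+24w+72&=(w-2)^2(w^3+11w^2+16w+8)+40-8w\\
&\ge8(w^2-5w+9)>0.\qedhere
\end{align*}
\end{proof}

\subsection{Main result}

\begin{theorem}
\label{thm:main}
Fix $h\ge2$, $\alpha>0$ and $0<R<R_*(\alpha)$, and let $f/m\to\alpha$. Put $\sigma_0=(1-R)\alpha$ and $s_0=\lfloor(1-R)f\rfloor+1$, and let $\cM$ be the set of minimizers of $I$ on $[\sigma_0,\alpha]$. Let $p(s)=Km^{-1/2}e^{mL}$ be the expression~\eqref{eq:local} at $(f/m,s/m,\chi)$, where $\chi$ is the largest solution of~\eqref{eq:crit} in $(0,s/m)$.
\begin{enumerate}
\item[(a)] For every sufficiently small fixed $\delta>0$,
\[
\Pr(Y<Rf)\sim\sum_{\substack{s\ge s_0\\ \operatorname{dist}(s/m,\,\cM)\le\delta}}p(s).
\]
In particular, $-m^{-1}\log\Pr(Y<Rf)\to\min_{[\sigma_0,\alpha]}I>0$.
\item[(b)] The right-hand side of~\eqref{eq:bound} is $O(\sqrt m)\cdot\Pr(Y<Rf)$.
\item[(c)] Suppose that $\sigma_0\ge\sigma_\thr$, which always holds if $h=2$ or $\alpha\ge\alpha_\thr$. Then
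\begin{equation}
\label{eq:single}
\Pr(Y<Rf)\sim\frac{p(s_0)}{1-\lambda},
\end{equation}
where $\lambda=\zeta\sigma^{h-1}/w^h$ is evaluated at the same triple as $p(s_0)$ and has a limit less than one.
\end{enumerate}
\end{theorem}

\begin{proof}
The failure event is $\{S\ge s_0\}$, and $\sigma_*<\sigma_0<\alpha$. Let $\sigma\in\cM$. By Lemma~\ref{lem:min}, $\chi_1(\sigma)$ solves~\eqref{eq:crit} and gives a regular triple. There is no solution in $(\chi_1(\sigma),\sigma]$, and $L_{\chi\chi}>0$ at $\chi_1(\sigma)$. By the implicit function theorem, near $(\alpha,\sigma)$ the largest solution depends smoothly on the parameters and still gives a regular triple.

The set $\cM$ is compact. So for small $\delta$, Theorem~\ref{thm:local} gives $\Pr(S=s)\sim p(s)$ uniformly over the sum in (a). By~\eqref{eq:exact} and~\eqref{eq:goal}, these terms also satisfy $\inf_cU(s,c)=O(\sqrt m)\Pr(S=s)$.

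By Lemma~\ref{lem:min}, the sum in (a) is at least $\exp(-m\min I-o(m))$. By~\eqref{eq:upper}, the sum of $\inf_cU(s,c)$ over all other $s\ge s_0$ is exponentially smaller. This proves (a) and (b).

If $\sigma_0\ge\sigma_\thr$, then Lemmas~\ref{lem:min} and~\ref{lem:calculus} show that $\cM=\{\sigma_0\}$ and that $\lambda<1$ there. Along the solutions of~\eqref{eq:crit} we have $L_\chi=0$, so the total derivative of $L$ in $\sigma$ is $\log\lambda$. Hence $p(s+1)/p(s)=\lambda+o(1)$ uniformly over the sum, with $\lambda$ evaluated at $s/m$. Dominated convergence gives~\eqref{eq:single}.
\end{proof}

For over-threshold IBFs, the remaining target rates are covered by a Gaussian law.

\begin{corollary}
\label{cor:gauss}
Let $f/m$ tend to a finite limit larger than $\alpha_\thr$. Evaluate $\sigma_*$ and $R_*$ at $\alpha=f/m$, and the other parameters at $(\alpha,\sigma_*,\sigma_*)$. Put
\[
\vartheta^2=\frac{\sigma_*\Delta(1+\eta)^2}{(1-(h-1)\eta)^2}.
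\]
Then $\Pr(S=s)\sim(\vartheta\sqrt m)^{-1}\varphi\big((s-m\sigma_*)/(\vartheta\sqrt m)\big)$ uniformly for $s-m\sigma_*=O(\sqrt m)$. Moreover, uniformly in $R$,
\[
\Pr(Y<Rf)=\Phi\Big(\frac{(R-R_*)f}{\vartheta\sqrt m}\Big)+o(1).
\]
\end{corollary}

\begin{proof}
At $(\alpha,\sigma_*,\sigma_*)$ we have $y=w=w_*>w_\thr$ and $\mu=\eta<1/(h-1)$, so the triple is regular. Also $\zeta=\alpha$ and $q\Omega=(1+\eta)^2$, which gives $K=(2\pi\vartheta^2)^{-1/2}$.

On the line $\chi=\sigma$ we have $L=0$ and $L_\chi=\log\big(w/(\alpha(1-e^{-w})^{h-1})\big)$. The latter vanishes at $\sigma_*$, and its derivative along the line is $(1-(h-1)\eta)/(\sigma(1+\eta))$. Since $L_{\chi\chi}=\Delta/\sigma_*$ at our triple, the nearby solutions of~\eqref{eq:crit} satisfy
\[
L=-\frac{(\sigma-\sigma_*)^2}{2\vartheta^2}+O(|\sigma-\sigma_*|^3).
\]
Theorem~\ref{thm:local} now gives the first claim. The second follows by summation, since the limiting density has total mass one.
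\end{proof}

\section{Numerical Results}
\label{sec:numerical}

Table~\ref{tbl:values} evaluates~\eqref{eq:single} for five over-threshold settings from~\cite[Table II]{KS}. The old bound and the simulation results are quoted from that table; no new simulations were run. The column for~\eqref{eq:single} is an asymptotic approximation and is not a bound.

\begin{table}[htbp]
\caption{Failure probabilities for $N=120$.}
\label{tbl:values}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$h$ & $f$ & $R$ & $L$ & $K$ & $\lambda$ & Formula~\eqref{eq:single} & Simulation~\cite{KS} & Bound~\cite{KS}\\
\hline\hline
2 & 80  & 0.5 & $-0.0609$ & 0.377 & 0.707 & $4.3\cdot10^{-3}$ & $3.6\cdot10^{-3}$ & $7.43\cdot10^{-1}$\\
2 & 120 & 0.2 & $-0.0914$ & 0.599 & 0.551 & $7.2\cdot10^{-4}$ & $7.0\cdot10^{-4}$ & $4.36\cdot10^{-2}$\\
3 & 100 & 0.2 & $-0.1272$ & 0.513 & 0.606 & $1.3\cdot10^{-3}$ & $6.0\cdot10^{-4}$ & $1.92\cdot10^{-1}$\\
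3 & 120 & 0.1 & $-0.1060$ & 0.825 & 0.501 & $3.8\cdot10^{-3}$ & $4.8\cdot10^{-3}$ & $4.34\cdot10^{-2}$\\
4 & 100 & 0.1 & $-0.1158$ & 0.807 & 0.533 & $9.8\cdot10^{-3}$ & $8.6\cdot10^{-3}$ & $1.03\cdot10^{-1}$\\
\hline
\end{tabular}
\end{table}

Although $m\le60$ in these examples, the formula is within $25\%$ of the simulated value in four rows, and within a factor of about two in the remaining one. The bound of~\cite{KS} exceeds the simulated values by factors between $9$ and $320$.

\section{Conclusions}
\label{sec:conclusions}

We reduced extraction from an IBF with fully random hash functions to a single counter, and derived a finite-length bound from this representation. For fixed $h\ge2$, a fixed load, and a fixed rate $0<R<R_*$, the bound is tight up to $O(\sqrt N)$, and we determined the failure probability up to a factor $1+o(1)$. For over-threshold IBFs we also obtained a local limit theorem around $R_*$.

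We do not claim that~\eqref{eq:bound} is smaller than the bound of~\cite{KS} for every finite choice of parameters; the smaller of the two can always be used. Among fixed rates $R\in(0,1)$, the only case left out of the asymptotic analysis is $h\ge3$, $\alpha=\alpha_\thr$ and $R\ge R_*$, which belongs to the critical window.

\end{document}
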